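\documentclass[11pt,a4paper]{article}
\usepackage[british]{babel}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb,a4wide}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newtheorem{example}[thm]{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Asymptotic Monotonicity of Coalescence Times in\\ Omnithermal Perfect Simulation for $M/G/c$ Queues}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Dominated Coupling from the Past samples the equilibrium of a stable $M/G/c$ queue by running two sandwiching processes, the upper one started from a Random Assignment queue, until they coalesce. \citet{Connor} gave a condition on their paths under which the corresponding processes with $c+m$ servers coalesce no later, for every $m$. We show that this conclusion holds with high probability \emph{without any condition on the paths}. For each service distribution with a finite moment of order greater than four, it fails with probability $O(((1-\rho)/c)^\delta)$ for some $\delta>0$, uniformly in $c$ and in the load $\rho<1$. Given a moment of order greater than five, the whole sequence of coalescence times is monotone, with an error bound of the same form. We also strictly weaken Connor's path-wise condition, and remove it for constant service durations. For power-law service tails of index greater than four in the Halfin--Whitt regime, the resulting algorithm reduces the omnithermal backoff time from at least $\exp(c^\delta)$ to a polynomial in $c$, with probability tending to one.
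\end{abstract}

\section{Introduction}

Perfect simulation is now an established way of studying the equilibrium of a multi-server queue, for which explicit formulae are seldom available. The methods in use descend from Coupling from the Past \citep{PW}, by way of the dominated version (domCFTP) of \citet{KM}. \citet{Sigman} applied domCFTP to $M/G/c$ First Come First Served (FCFS) queues which would be stable with a single server. \citet{CK} treated all stable $M/G/c$ queues by using a Random Assignment (RA) queue as dominating process. The faster of their two algorithms starts upper and lower sandwiching processes at a \emph{backoff} time in the past, and doubles the backoff until the processes coalesce. Renewal arrivals were then dealt with by \citet{BDP} and \citet{BPS}.

\citet{CK} asked whether one run could supply samples for a whole range of numbers of servers, a task known as \emph{omnithermal} simulation. Write $T^k$ for the time taken by the $k$-server sandwiching processes to coalesce. A backoff which succeeds for $c$ servers succeeds for all larger systems provided that
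\begin{equation}\label{eq:goal}
T^{c+m}\le T^c\qquad\text{for all } m\ge0 .
\end{equation}
\citet{Connor} showed that \eqref{eq:goal} can fail. His main theorem, recalled as Theorem~\ref{thm:connor} below, states that it holds if no customer arriving before coalescence has the same positive waiting time in the two $c$-server processes. His algorithm backs off until this condition is met or the upper process empties. We know of no later improvement. The condition forces a renovating event in the sense of \citet{Borovkov}, namely a moment at which nobody present has had to wait. Renovation was linked to perfect simulation by \citet{FT}, and a similar event was used for loss systems by \citet{BD}. In a large and busy queue, however, such moments can be extremely rare.

In this paper we show that \eqref{eq:goal} is typical whether or not renovation occurs. Fix a service distribution with a finite moment of order greater than four. Our main result, Theorem~\ref{thm:main}, bounds the probability that \eqref{eq:goal} fails for the $M/G/c$ queue by a constant times a power of $(1-\rho)/c$. The bound therefore tends to zero as $c\to\infty$, however the load $\rho$ varies, and also as $\rho\to1$ with $c$ fixed. No density or non-lattice assumption is needed. With more than five moments we obtain the stronger conclusion $T^c\ge T^{c+1}\ge T^{c+2}\ge\cdots$. With all moments finite, the mean of $\sup_mT^{c+m}-T^c$ decays faster than any power of $c$. By contrast, we exhibit queues covered by the theorem for which the probability of Connor's condition tends to zero.

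The paper is arranged as follows. Section~\ref{sec:dom} describes the sandwiching processes. Section~\ref{sec:omni} begins with a path-wise theorem which holds for arbitrary input, contains Theorem~\ref{thm:connor}, and gives \eqref{eq:goal} on every path when service durations are constant. We then state and prove the main theorem. In Section~\ref{sec:alg} we derive an omnithermal algorithm and compare it with Connor's, and Section~\ref{sec:conc} discusses a variant and the limits of our results.

\section{Dominated CFTP and sandwiching for $M/G/c$ queues}\label{sec:dom}

Number the customers of a $k$-server FCFS queue in order of arrival, and let customer $n$ arrive at time $t_n\ge0$ with service duration $S_n$. Its times of initiation of service and of departure are
\begin{equation}\label{eq:fcfs}
J_n=\min\bigl\{x\ge t_n:\ \#\{j<n: D_j>x\}<k\bigr\},\qquad D_n=J_n+S_n .
\end{equation}
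The $J_n$ are non-decreasing in $n$. By induction they can only decrease if servers are added or durations are shortened; a duration of zero amounts to removing the customer. The workload vector $V_t$ of \citet{KW} lists in increasing order the $k$ largest of the numbers $(D_n-t)^+$ with $t_n\le t$, padded with zeros. Its coordinates are the servers' workloads when each arrival joins a least loaded server, and their sum is
\[
\|V_t\|=\sum_{t_n\le t}\min\{S_n,(D_n-t)^+\}.
\]

For a vector $V$ put $\nu_V(y)=\#\{i:V(i)>y\}$. Given ordered vectors $V\in\R_+^k$ and $v\in\R_+^d$ with $k\ge d$, write $V\preceq v$ if $V(k-d+i)\le v(i)$ for $1\le i\le d$. Equivalently, $\min\{d,\nu_V(y)\}\le\nu_v(y)$ for all $y\ge0$. This order is preserved when two FCFS queues receive the same input \citep{Connor}, and hence also when some arrivals are withheld from the first queue.

For the $M/G/c$ queue we take durations distributed as $S>0$, scale time so that $\E S=1$, and let the arrival rate be $\lambda=\rho c$ with $0<\rho<1$. The equilibrium residual duration has tail and mean
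\[
F(y)=\E(S-y)^+,\qquad f=\int_0^\infty F(y)\,dy=\tfrac12\E S^2 .
\]

Algorithm 2 of \citet{CK}, which we call the \emph{sandwiching algorithm}, simulates a stationary RA queue $Y$ backwards in time. This queue consists of $c$ independent $M/G/1$ queues. At the backoff time an upper FCFS process is started with the customers present in $Y$, and a lower one is started empty. Both use the arrival times of $Y$, and its durations listed in order of initiation of service. Until Section~\ref{sec:alg} we put the origin of time at the backoff time. The input then has the following law.
\begin{itemize}
\item There are $n_0$ \emph{initial} customers, with $t_n=0$, who are the occupants of $c$ independent stationary $M/G/1$ queues of load $\rho$. Those in service are listed first, and carry their residual durations.
\item Later customers arrive in an independent Poisson process of rate $\lambda$. They, and the initial customers not yet in service, carry i.i.d.\ copies of $S$ which are independent of everything else \citep[compare][Lemma 3.2]{BPS}.
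\end{itemize}
For $c\le k\le\infty$, let $U^k$ be the $k$-server FCFS queue fed with all of these customers, and let $L^k$ be the same queue with the initial durations set to zero. We mark the times in \eqref{eq:fcfs} with superscripts $U,k$ or $L,k$, dropping $k$ when it is clear. Define
\[
T^k=\inf\{t\ge0:U^k_t=L^k_t\},\qquad T^*=\sup_{k\ge c}T^k .
\]
If $U^k$ and $L^k$ agree at the end of the simulation window, their common value is the state of the stationary $M/G/k$ queue driven by the same input \citep{CK,Connor}. The result that we shall improve is the following.

\begin{thm}[\citealp{Connor}]\label{thm:connor}
The inequalities \eqref{eq:goal} hold whenever
\begin{equation}\tag{C}\label{eq:C}
\text{every customer who arrives in $(0,T^c]$ and waits in $U^c$ has a shorter wait in $L^c$.}
\end{equation}
\end{thm}

In particular, \eqref{eq:C} holds if nobody arriving by time $T^c$ waits in $L^c$.

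\section{Omnithermal coalescence}\label{sec:omni}

\subsection{Comparing coalescence times path by path}

In this subsection the input is arbitrary, except that durations are positive and $t_n\to\infty$. Call customer $n$ \emph{affected} in the $k$-server system if $D_n^{U,k}>D_n^{L,k}$.

\begin{lem}\label{lem:affected}
We have $T^k=\sup\{D_n^{U,k}: n\text{ is affected}\}$, where $\sup\emptyset=0$.
\end{lem}
\begin{proof}
If all affected customers have left $U$ by time $t$ then $U_t=L_t$. Conversely, suppose that $U_t=L_t$. No later arrival is then affected. Assume that some affected $n$ has $t_n\le t<D_n^U$, and take the least one. If $n\le n_0$ or $J^L_n<t$, then $n$ has more work remaining at time $t$ in $U$ than in $L$. No customer has less, so $\|U_t\|>\|L_t\|$, which is false. Otherwise $x=J_n^L\ge t$, and by minimality every $j<n$ with $D_j^U>x$ is unaffected. The counts in \eqref{eq:fcfs} then agree at $x$, so $J_n^U=J_n^L$, again a contradiction.
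\end{proof}

It follows that $T^\infty$, the largest initial duration, is at most $T^k$ for every $k$. Our path-wise criterion tracks the \emph{times} at which a discrepancy could be present in any larger system.

\begin{defn}
A set $\Gamma\subseteq[0,\infty)$ is \emph{$k$-invariant} if it contains $[0,D_n^{U,k})$ for each $n\le n_0$, and if for each $n>n_0$
\[
x\in\Gamma\cap[t_n,J_n^{U,k})\quad\Longrightarrow\quad x+S_n\in\Gamma .
\]
The \emph{renovation time} $R^k$ is the first time at which $U^k$ contains no initial customer and no customer with $J_n^{U,k}>t_n$.
\end{defn}

\begin{thm}\label{thm:path}
If $\Gamma$ is $k$-invariant then $T^j\le\sup\Gamma$ for all $j\ge k$. In particular, for all $j\ge k$:
\begin{enumerate}
\item[(i)] $T^j\le R^k$;
\item[(ii)] $T^j\le T^k=R^k$ if \eqref{eq:C} holds with $k$ in place of $c$;
\item[(iii)] $T^j\le T^k$ if all non-initial customers have the same duration.
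\end{enumerate}
\end{thm}
\begin{proof}
By Lemma~\ref{lem:affected} it is enough to show, by induction on $n$, that $[D_n^{L,j},D_n^{U,j})\subseteq\Gamma$. For $n\le n_0$ this follows from $D_n^{U,j}\le D_n^{U,k}$. Let $n>n_0$ and $x\in[J_n^{L,j},J_n^{U,j})$. By \eqref{eq:fcfs},
\[
\#\{i<n:D_i^{L,j}>x\}<j\le\#\{i<n:D_i^{U,j}>x\}.
\]
Thus $x\in[D_i^{L,j},D_i^{U,j})\subseteq\Gamma$ for some $i<n$. Also $t_n\le x<J_n^{U,j}\le J_n^{U,k}$, so $x+S_n\in\Gamma$. This completes the induction.

(i) The set $[0,R^k)$ is $k$-invariant. Indeed, a customer $n$ who is waiting in $U^k$ at a time $x<R^k$ satisfies $x+S_n<D_n^{U,k}\le R^k$.

(ii) Under \eqref{eq:C}, everyone who arrives by $T^k$ and waits in $U^k$ is affected, as are the initial customers. Lemma~\ref{lem:affected} gives $R^k\le T^k$, and we apply (i).

(iii) Working with $k$ servers, we show that $\Gamma=\bigcup_l[D_l^L,D_l^U)$ is $k$-invariant. Let $x\in[D_l^L,D_l^U)\cap[t_n,J_n^U)$ with $n>n_0$. Let $i$ be the least index above $n_0$ with $J_i^U>x$, so that $t_i\le t_n\le x$. We claim that $J_i^L\le x$. If $i=n_0+1$ then $J_i^L=t_i$, and if $l\ge i$ then $J_i^L\le J_l^L\le x$. In the remaining case all predecessors of $i$ have begun service in $U$ by time $x$, so at most $k$ of them are still there. One of these is $l$, who has already left $L$, and the claim follows from \eqref{eq:fcfs}. Hence $x+S_n=x+S_i\in[D_i^L,D_i^U)\subseteq\Gamma$.
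\end{proof}

\begin{example}\label{ex}
The counterexample of \citet{Connor} has $c=2$, one initial customer of duration $1$, and arrivals at times $0.1,0.3,0.8$ with durations $1.2,1.8,5$. Here $T^2=2.8$ and $T^3=6$. The inequality $T^{c+1}>T^c$ survives small perturbations, and it extends to any $c\ge2$ if $c-2$ very long jobs arrive just after time zero. For exponential durations, therefore, \eqref{eq:goal} fails with positive probability whenever $c\ge2$.

If the three durations are all changed to $1.2$, then the third arrival still violates \eqref{eq:C}, but Theorem~\ref{thm:path} applies. So the existence of a $c$-invariant subset of $[0,T^c)$ is a strictly weaker condition than \eqref{eq:C}.
\end{example}

\subsection{Removing the condition}

We return to the random input of Section~\ref{sec:dom}. Example~\ref{ex} rules out a general almost sure version of \eqref{eq:goal}, but the exceptional paths turn out to be rare.

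\begin{thm}\label{thm:main}
Fix the distribution of $S$, and put $N=c/(1-\rho)$.
\begin{enumerate}
\item[(a)] If $\E S^q<\infty$ for some $q>4$, there are $C,\delta>0$ such that, for all $c\ge1$ and $\rho\in(0,1)$,
\[
\Prob\bigl(T^{c+m}\le T^c\text{ for all }m\ge0\bigr)\ge1-CN^{-\delta}.
\]
\item[(b)] If $\E S^q<\infty$ for some $q>5$, there are $C,\delta>0$ such that, for all $c\ge1$ and $\rho\in(0,1)$,
\[
\Prob\bigl(T^c\ge T^{c+1}\ge T^{c+2}\ge\cdots\bigr)\ge1-CN^{-\delta}.
\]
\item[(c)] If all moments of $S$ are finite, then for every $\delta>0$ there are $C$ and $c_0$ such that, for all $c\ge c_0$ and $\rho\in(0,1)$, the bound in (b) holds and
\[
\E[T^*-T^c]\le\E[T^*;\,T^*>T^c]\le CN^{-\delta}.
\]
\end{enumerate}
\end{thm}

The idea is as follows. The upper process inherits from $Y$ a backlog of work of order $N$, and cannot coalesce before it has cleared this. A system with one more server clears the backlog earlier. We show that its head start is long enough for it to coalesce, along with all larger systems, before the slower system has had a single idle server. This argument is needed only when the spare capacity $k-\lambda$ is not much larger than $\sqrt k$. Beyond that range, customers are very unlikely to wait in the lower process.

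From now on $\E S^q<\infty$ with $q>4$. The letters $C$ and $\kappa$ denote positive constants, varying from line to line, which depend only on $q$ and the law of $S$.

\subsection{Coalescence below an envelope}

We first show that a queue coalesces quickly so long as its workload stays below a suitable fixed vector $v$. The queues in this subsection have Poisson arrivals of rate $\lambda$ and i.i.d.\ durations. Say that $v\in\R_+^d$ is \emph{$(u,p)$-idling} if, with probability at least $p$, the $d$-server queue started from $v$ has an idle server throughout some left neighbourhood of the time $u>0$.

\begin{lem}\label{lem:idle}
Let $d\ge\lambda$, $v\in\R_+^d$ and $Q\ge\sqrt d$. Suppose that for all $y\ge0$
\begin{equation}\label{eq:profile}
\nu_v(y)\ge dF(y)-\sqrt d,\qquad \int_0^y\nu_v\le d\int_0^yF+Q .
\end{equation}
Then $v$ is $(u,p)$-idling for some $u\le CQ^2/d$ and $p\ge\kappa(d/Q^2)^{2/3}$.
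\end{lem}
\begin{proof}
Extra arrivals only increase workloads, so we may take $\lambda=d$. For $H\ge1$ let $X=\sum_{t_n\le H}\min\{S_n,H-t_n\}$. This Poisson sum has mean $dH-d\int_0^HF$. Its variance lies between $\kappa dH$ and $CdH$, and its fourth central moment is at most $C(dH)^2$. By H\"older's inequality there is a constant $\kappa_0\in(0,1]$ such that
\[
\E(\E X-X)^+=\tfrac12\E|X-\E X|\ge\kappa_0\sqrt{dH}.
\]
Take $H=4Q^2/(\kappa_0^2d)$, and let $I_t$ be the number of idle servers at time $t$. The work done by time $H$ is at most $\int_0^H\nu_v+X$. Therefore
\[
\E\int_0^HI_t\,dt\ge\E(\E X-X-Q)^+\ge Q ,
\]
and $\E I_{u-}\ge Q/H\ge\kappa d/Q$ for some $u\in(0,H]$.

The number $P$ of arrivals with $t_n<u<t_n+S_n$ is Poisson with mean $d(1-F(u))$. If a server is idle just before $u$ then all of these customers are in service, and a further $\nu_v(u)$ servers are occupied with initial work. Thus
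\[
I_{u-}\le(d-\nu_v(u)-P)^+\le\sqrt d+|P-\E P|,
\]
which gives $\E I_{u-}^4\le Cd^2$. The result follows from $\E I_{u-}\le(\E I_{u-}^4)^{1/4}\,\Prob(I_{u-}>0)^{3/4}$.
\end{proof}

The next lemma is the key to the proof. Its second step uses a basic observation of perturbation analysis: a small delay is passed along the busy period of one server, and disappears when that server idles \citep[see][]{FH}.

\begin{lem}\label{lem:couple}
Let $k>d\ge\lambda$, and let $v\in\R_+^d$ be $(u,p)$-idling, with all coordinates at most $M$, where $M\ge1$. Let $V$ and $L$ be $k$-server workload processes with common input, started from a fixed vector $w$ and from empty respectively. For an integer $n\ge1$ put $s=n(u+M)$, and let $\mathcal G=\{V_t\preceq v\text{ for all }t\in[0,3s]\}$. Then
\[
\Prob(V_{3s}\ne L_{3s},\ \mathcal G)\le Ck^2s^3e^{-pn/2}.
\]
\end{lem}
\begin{proof}
Label the servers, and send each arrival to the least loaded server with the lowest label. Say that a server \emph{persists} if its workload is positive throughout $[0,s]$. Put $\eps=e^{-pn/2}$.

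\medskip\noindent\emph{Step 1: each server soon idles.} We claim that, for every initial state and every $i$,
\begin{equation}\label{eq:persist}
\Prob(\text{server $i$ persists, and $V\preceq v$ on $[0,s]$})\le\eps^2 .
\end{equation}
Let server $i$ ignore the durations brought by its customers, and use instead a private i.i.d.\ sequence $S'_1,S'_2,\dots$. This leaves the law of the labelled process unchanged. Condition on the private sequence, and set $e_j=w(i)+S'_1+\dots+S'_j$ for $j\ge0$.

On the event in \eqref{eq:persist} we have $e_0\le M$, and at each $e_j\le s$ server $i$ begins a service of length at most $M$. We may therefore assume that each interval $(y,y+M]\subseteq(0,s]$ contains some $e_j$, since otherwise the conditional probability is zero. For $1\le l\le n$ choose such an epoch
\[
z_l\in\bigl((l-1)(u+M)+u,\ l(u+M)\bigr].
\]
Let $X^l$ be the $d$-server queue started from $v$ at time $z_l-u$ and fed with all subsequent arrivals, carrying their original durations. The intervals $(z_l-u,z_l]$ are disjoint. The events that $X^l$ has an idle server just before $z_l$ are thus conditionally independent, and each has probability at least $p$.

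None of them can occur on the event in \eqref{eq:persist}. To see this, note that the customer who starts service with server $i$ at time $z_l$ almost surely arrived strictly earlier, and chose a least loaded server. So all other servers are busy just before $z_l$. But those servers form a FCFS queue with $k-1\ge d$ servers, whose state at time $z_l-u$ is $\preceq v$, and which then receives a subset of the input of $X^l$. Its state therefore remains $\preceq X^l$, and $X^l$ has no idle server just before $z_l$. Since $(1-p)^n\le\eps^2$, this proves \eqref{eq:persist}.

\medskip\noindent\emph{Step 2: the discrepancy becomes small.} We may assume that $w\preceq v$. For $\zeta\in[0,1]$ let $V^\zeta$ start from $\zeta w$. For fixed input, $\zeta\mapsto\|V^\zeta_s\|$ is continuous and piecewise linear, and $[0,1]$ splits into finitely many intervals on each of which the allocation of customers to servers is constant. Within such an interval, the final workload of server $i$ has left derivative $w(i)$ if that server persists, and $0$ otherwise. Hence
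\[
\|V_s\|-\|L_s\|=\sum_{i=1}^kw(i)\int_0^1\mathbf 1\{i\text{ persists in }V^\zeta\}\,d\zeta .
\]
On $\mathcal G$ we have $V^\zeta\preceq V\preceq v$, so \eqref{eq:persist} gives $\E[\|V_s\|-\|L_s\|;\mathcal G]\le kM\eps^2$. We apply Markov's inequality, and also apply \eqref{eq:persist} to $L$ from time $s$. This shows that, outside a subset of $\mathcal G$ of probability at most $kM\eps+k\eps^2$, the following hold on $\mathcal G$:
\begin{enumerate}
\item[(1)] $L_s(i)\le V_s(i)\le L_s(i)+\eps$ for each coordinate of the ordered vectors;
\item[(2)] every server of $L$ is idle at some time in $[s,2s]$.
\end{enumerate}

\noindent\emph{Step 3: near ties are unlikely.} A \emph{spell} of $L$ is a busy period of one server. Its \emph{epochs} are the arrival time which opens it and its service completion times. We claim that, except with probability $Ck^2s^3\eps$,
\begin{enumerate}
\item[(3)] there is no arrival in $[s,s+\eps]$; and within $[0,3s]$ each epoch of a spell is more than $\eps$ away from the epochs of all other spells, and from all arrival times other than the one which opened it.
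\end{enumerate}
To prove this, generate $L$ by giving each arrival its own infinite i.i.d.\ sequence of durations, to be used for the successive services of the spell which it opens, if any. Once more the law of $L$ is unchanged. Attach to each arrival the \emph{potential epochs} obtained by adding the partial sums of its sequence, including zero, to its arrival time. At time $y$ these have intensity $\lambda$ times the renewal function of $S$, which is at most $Cks$ for $y\le3s$. Arrivals are Poisson, so the expected number of pairs of potential epochs in $[0,3s]$ which belong to different arrivals and lie within $\eps$ of each other is at most $6s\eps(Cks)^2$. An arrival in $[s,s+\eps]$ has probability at most $k\eps$, and the claim follows.

\medskip\noindent\emph{Step 4: a small discrepancy disappears.} Assume (1)--(3). Start a process $L'$ at time $s$ by adding $\eps$ to the workload of every server in $L_s$. Let $\phi_i$ be the time at which server $i$ of $L$ finishes the work allocated to it so far, initially taking $\phi_i=s$ if it is idle at time $s$. Define $\phi_i'$ likewise for $L'$. Call $i$ \emph{old} until it opens a new spell of $L$ after time $s$. By (2), $\phi_i\le2s$ while $i$ is old.

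We show by induction over arrivals that $\phi'_i=\phi_i+\eps$ for old servers and $\phi_i'=\phi_i$ for the rest. At an arrival time $y>s$, property (3) ensures that no old $\phi_i$ lies in $[y-\eps,y]$. So the same servers are idle in $L$ and $L'$. If there are any, the same one is chosen, and it acquires the same finishing time in both processes. If there are none, the $\phi_i$ are epochs of distinct spells. By (3), adding $\eps$ to the old ones does not alter their order, so again the same server is chosen. This completes the induction.

Since $2s+\eps\le3s$, it follows that $L'_{3s}=L_{3s}$. By (1) and monotonicity $V$ lies between $L$ and $L'$ after time $s$, and so $V_{3s}=L_{3s}$.
\end{proof}

\subsection{Clearing the backlog}\label{sec:backlog}

Let $W$ be the total duration of the initial customers. It is distributed as a sum of $c$ independent stationary $M/G/1$ workloads $W_i$. By the Pollaczek--Khinchine formula \citep{Asmussen}, $W_i$ is with probability $(1-\rho)\rho^n$ a sum of $n$ independent variables with tail $F$. Minkowski's inequality and the linear growth of renewal functions therefore give
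\begin{equation}\label{eq:W}
\E W^{q-1}\le CN^{q-1},\qquad \Prob(W_i\le y)\le C(1-\rho)(1+y).
\end{equation}
Write $A[t,t']$ for the total duration of the non-initial customers arriving in $[t,t']$.

Fix $k\ge c$ with $a=k-\lambda\ge1$. To find an envelope for $U^k$ we use a system whose servers never rest, as in \citet{GG} and \citet{BDP}. Take $k$ renewal processes whose gaps are independent copies of $S$. Each initial customer in service is given its own process, with first point at that customer's residual duration. The remaining $\iota$ processes have independent first points with tail $F$; let $W'$ be the sum of these $\iota$ delays. The residual duration at a busy $M/G/1$ server also has tail $F$, so the $k$ processes are independent and stationary.

Every other customer $n$, in order, takes the first point $\bar J_n\ge t_n$ of the superposition which has not already been taken. We define $S_n$ to be the gap which follows this point in its own process. Whether a point is taken is decided before its gap is revealed, so this produces input with the correct law. At time $\bar J_n$, the earlier customers who are unfinished in this schedule occupy distinct processes, other than the one taken by $n$. Induction in \eqref{eq:fcfs} thus gives
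\begin{equation}\label{eq:sched}
J_n^{U,j}\le\bar J_n\qquad\text{for all }j\ge k,
\end{equation}
where $\bar J_n=0$ for the initial customers in service.

Let $\tau$ be the first point which is not taken. Let $K(t,y)$ count the processes with no point in $(t,t+y]$, and let $\Sigma(t)=\int_0^\infty K(t,y)\,dy$ be the sum of the forward recurrence times. The gaps beginning in $(t,t']$ have total length $k(t'-t)+\Sigma(t')-\Sigma(t)$. Consequently
\begin{equation}\label{eq:work}
W+W'+A[0,t]\ge kt+\Sigma(t)\quad\text{for }t<\tau,\text{ with equality for $t$ close to $\tau$.}
\end{equation}

Our estimates involve a horizon $h$, a truncation level $\ell$, a scale $b$ for fluctuations of work, and a safety factor $\omega$. Put
\[
g=b^2/k,\qquad \Delta=\omega^5(g+\ell)g^{2/3}.
\]
Call the parameters \emph{admissible} if $\omega$ exceeds a sufficiently large constant and
\[
\omega k^{1/4}\le\ell\le b,\qquad b\ge\max\{\sqrt k,\,k/a\},\qquad \Delta\le h/2 .
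\]
These conditions imply that $g\ge1$, $\ell\le h$ and
\begin{equation}\label{eq:aD}
a\Delta\ge\omega^5b .
\end{equation}
Call an event \emph{exceptional} if its probability is at most
\begin{equation}\label{eq:exc}
Ckh\ell^{-q}+C(kh)^7e^{-\kappa\omega}.
\end{equation}

\begin{lem}\label{lem:reg}
For admissible parameters the following hold outside an exceptional event.
\begin{enumerate}
\item[(i)] All $k$ delays, and all gaps beginning in $[0,2h]$, are at most $\ell$.
\item[(ii)] For $t\in[0,2h]$ and $y\in[0,\ell]$,
\[
|K(t,y)-kF(y)|\le\psi(y):=C\omega\bigl(1+\sqrt{kF(y)}\bigr),\qquad|\Sigma(t)-kf|\le C\omega b .
\]
\item[(iii)] For $0\le t\le t'\le h$, we have $|A[t,t']-\lambda(t'-t)|\le\frac a2(t'-t)+C\omega b$.
\end{enumerate}
\end{lem}
\begin{proof}
(i) The expected number of violations is $kF(\ell)+2kh\Prob(S>\ell)\le Ckh\ell^{-q}$.

(ii) The variable $K(t,y)$ is binomial with mean $kF(y)$. By Bernstein's inequality, the first bound fails for a given interval with probability at most $2e^{-\kappa\omega}$. Take a union bound over the $O((kh)^2)$ relevant intervals with endpoints in $k^{-1}\mathbb Z$. The bound extends to all intervals because $K$ is monotone in the interval and $F$ is $1$-Lipschitz. Since $F(y)\le\min\{1,Cy^{-3}\}$, we have
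\begin{equation}\label{eq:psi}
\int_0^\ell\psi\le C\omega(\ell+\sqrt k)\le C\omega b,\qquad k\int_\ell^\infty F\le Ck\ell^{-2}\le Cb .
\end{equation}
By (i), $K(t,y)=0$ for $y\ge\ell$, and the bound on $\Sigma$ follows.

(iii) We may assume that $kh\ell^{-q}\le1$, since otherwise every event is exceptional. Outside an exceptional event no arrival in $[0,2h]$ has duration above $\ell$. Discarding such arrivals changes the mean of $A[t,t']$ by at most $Ckh\ell^{1-q}\le C\ell$. By Bernstein's inequality, the truncated sum is with probability at least $1-2e^{-\omega}$ within
\[
C\sqrt{\omega k(t'-t)}+C\omega\ell\le\tfrac a2(t'-t)+C\omega(k/a+\ell)
\]
of its mean. The same grid and monotonicity complete the proof.
\end{proof}

\begin{prop}\label{prop:upper}
For admissible parameters, the following holds outside an exceptional event: if $W\le ah/8$, then $\tau\le h/2$ and $T^j\le\tau+\Delta$ for every $j\ge k$.
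\end{prop}
\begin{proof}
Assume that $W\le ah/8$ and that the conclusions of Lemma~\ref{lem:reg} hold. Note that $W'\le\Sigma(0)$. If $\tau>h/2$, then \eqref{eq:work} at $t=h/2$ gives $W\ge ah/4-C\omega b$. By \eqref{eq:aD} this exceeds $ah/8$, so in fact $\tau\le h/2$.

Next we bound the waits after time $\tau$. Let $\tau<t_n\le h$, and let $i\le n$ be the last customer to find nobody waiting in the schedule $\bar J$. Then $t_i>\tau$, and all points in $(t_i,\bar J_n)$ are taken by customers $i,\dots,n-1$. If $\bar J_n>t_n+x$ with $0\le x\le h$, it follows that
\[
k(t_n+x-t_i)+\Sigma(t_n+x)-\Sigma(t_i)\le A[t_i,t_n]\le k(t_n-t_i)+C\omega b ,
\]
whence $kx\le C\omega b$. So we can fix a deterministic $x=C'\omega b/k\le h$, with $C'$ constant, such that $\bar J_n\le t_n+x$ for all these customers.

For $t\in[\tau,h]$, every customer who has arrived by time $t$ therefore has $\bar J_n\le t+x$. Any such customer who is unfinished in the schedule at time $t+x+y$ occupies its own process throughout $(t+x,t+x+y]$. By \eqref{eq:sched}, at most $K(t+x,y)$ coordinates of $U_t^j$ exceed $x+y$, for any $j\ge k$. Put $d=k-1\ge\lambda$, and define a deterministic vector $v\in\R_+^d$ by
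\[
\nu_v(y)=\begin{cases}
d,&y<x,\\
\min\{d,\lceil kF(y-x)+\psi(y-x)\rceil\},&x\le y<x+\ell,\\
0,&y\ge x+\ell .
\end{cases}
\]
We have shown that
\begin{equation}\label{eq:env}
U^j_t\preceq v\qquad\text{for all }t\in[\tau,h]\text{ and }j\ge k .
\end{equation}

The vector $v$ satisfies \eqref{eq:profile} with $Q=C\omega b$. The first inequality holds because $F(\ell)\le C\ell^{-3}\le k^{-1/2}$, and the second follows from \eqref{eq:psi} and the choice of $x$. By Lemma~\ref{lem:idle}, $v$ is $(u,p)$-idling with $u\le C\omega^2g$ and $p\ge\kappa(\omega^2g)^{-2/3}$. Take $M=x+\ell$ and $n=\lceil\omega/p\rceil$. Then
\[
s=n(u+M)\le C\omega^{13/3}(g+\ell)g^{2/3},\qquad\text{so that}\quad 3s+1\le\Delta .
\]

Let $k_1=\lceil2kh\rceil$. For each integer $y\in[0,h]$ and each $j\in[k,k_1]$, consider the event that $U^j\preceq v$ on $[y,y+3s]$ but $T^j>y+3s$. After time $y$ the process $L^j$ lies between $U^j$ and a queue started empty at time $y$. Lemma~\ref{lem:couple} and the Markov property of $U^j$ therefore bound the unconditional probability of this event by $Ck_1^2h^3e^{-\omega/2}$. The union of all these events is exceptional. Outside it, \eqref{eq:env} with $y=\lceil\tau\rceil$ gives $T^j\le\tau+\Delta$ for $k\le j\le k_1$.

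Finally, outside an exceptional event at most $k_1$ customers arrive in $(0,h]$, and then none of them waits in $L^{k_1}$. Since $T^{k_1}\le h$, Theorem~\ref{thm:path}(ii) gives $T^j\le T^{k_1}$ for all $j\ge k_1$.
\end{proof}

A crude choice of parameters already gives a polynomial bound.

\begin{cor}\label{cor:tail}
Let $\theta=\max\{8,8/(q-4)\}$ and $T^+=\sup_{j>c}T^j$. Then
\[
\Prob(T^+>h)\le Ch^{-(q-4)/8}\qquad\text{for all }h\ge N^\theta .
\]
If $c-\lambda\ge1$, the same bound holds for $T^*$.
\end{cor}
\begin{proof}
We may assume that $h$ is large. Take $k=c+1$, or $k=c$ for the second statement, so that $k\le2h^{1/\theta}$. The choice $\omega=h^{1/100}$, $\ell=b=h^{1/4}$ is admissible, because $\Delta\le2h^{1/20+5/6}$. Both \eqref{eq:exc} and $\Prob(W>h/8)\le C(N/h)^{q-1}$ are at most $Ch^{-(q-4)/8}$.
\end{proof}

\subsection{Comparing queues with $k$ and $k-1$ servers}

We are now ready to prove Theorem~\ref{thm:main}. Put $\omega=N^\eta$, where $\eta\in(0,1/100]$ will be fixed at the end; constants may also depend on $\eta$. We may assume that $N$ is large, and all $o(\cdot)$ terms are uniform as $N\to\infty$. For $k>c$ define
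\[
\mathcal M_k=\{T^j\le T^{k-1}\text{ for all }j\ge k\},
\]
and let $k_*$ be the least $k>c$ with $k-\lambda>\omega\sqrt k$.

\medskip\noindent\textbf{Case 1: $k\ge k_*$.} An arrival finds in $L^\infty$ a Poisson number of customers, with mean at most $\lambda$. By the Chernoff bound, this number is at least $k_*-1$ with probability at most
\[
\exp\{-(k_*-1-\lambda)^2/(2k_*)\}\le e^{-\omega^2/8}.
\]
So, except with probability $\lambda N^\theta e^{-\omega^2/8}$, nobody arriving by time $N^\theta$ waits in any $L^{k-1}$ with $k\ge k_*$. Suppose also that $T^+\le N^\theta$. If $T^{k-1}\ge N^\theta$ then $\mathcal M_k$ is immediate, and otherwise it follows from Theorem~\ref{thm:path}(ii). Corollary~\ref{cor:tail} now gives
\begin{equation}\label{eq:case1}
\Prob(\mathcal M_k\text{ fails for some }k\ge k_*)\le CN^{-(q-4)} .
\end{equation}

\medskip\noindent\textbf{Case 2: $c<k<k_*$.} Here $a=k-\lambda$ satisfies $1<a\le\omega\sqrt k$. Put
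\[
B=k/a,\qquad r=4Na/k^2,\qquad\text{so that}\quad krB=4N,\quad 1\le B\le k,\quad\sqrt k\le\omega B .
\]
If $k\le2c$ then $k^2\le4c^2=4N(c-\lambda)\le4Na$. If $k>2c$ then $k/2<a\le\omega\sqrt k$, so $k<4\omega^2$ and $k^2\le N$. In both situations $r\ge1$ and $k\le2N$. We choose
\[
b=\omega r^{1/4}B,\qquad\ell=b\,\omega^{-10},\qquad h=\omega^2rB^2=4\omega^2N/a .
\]
Then $b\ge\max\{\sqrt k,k/a\}$ and $N\le kh\le b^4$. In particular $\ell\ge\omega^{-10}k^{1/4}N^{1/8}\ge\omega k^{1/4}$.

Let $\Lambda=rB^2/\omega=4N/(a\omega)$. Using $B\le k\le b^2$ and $rk^2\ge N$, we find that
\begin{align*}
\frac{a\Delta}{\Lambda}&=\frac{\omega^6}{rB^3}\Bigl(\frac{b^{10/3}}{k^{2/3}}+\frac{k^{1/3}b^{7/3}}{\omega^{10}}\Bigr)\le\omega^{10}N^{-1/6}+\omega^{-1},\\
\frac{\omega a\ell}{\Lambda}&=\frac{kb}{\omega^8rB^3}\le\omega^{-5},\qquad\qquad\frac kN=\frac4{rB}\le4\omega N^{-1/4}.
\end{align*}
Thus the parameters are admissible, and together with \eqref{eq:aD} we obtain
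\begin{equation}\label{eq:small}
a\Delta+\omega b+\omega a\ell=o(\Lambda),\qquad k=o(N/\omega).
\end{equation}

We need three further estimates. First, \eqref{eq:small} shows that $1-\rho=c/N\le1/\omega$ whenever Case 2 occurs. If $W<N/\omega$, then at least half of the $W_i$ are below $2/((1-\rho)\omega)$. Hence, by \eqref{eq:W},
\begin{equation}\label{eq:Wrange}
\Prob\bigl(W\notin[N/\omega,\ \omega N]\bigr)\le(C/\omega)^{c/2}+C\omega^{-(q-1)} .
\end{equation}
This event does not depend on $k$.

Secondly, $\iota$ is $k-c$ plus a binomial variable of mean $c-\lambda$. So $\E e^{\iota}\le e^{2a}$, and $\iota\le\omega a$ outside an exceptional event.

Thirdly, let $\sigma$ be the first time at which $U^{k-1}$ has an idle server. We claim that, outside an exceptional event,
\begin{equation}\label{eq:firstidle}
\sigma\le h\quad\Longrightarrow\quad\|U^{k-1}_\sigma\|\le kf+C\omega b+\iota\ell .
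\end{equation}
This statement concerns only the input, so we may prove it using any construction of the input. Use that of Section~\ref{sec:backlog} with $k-1$ processes, but give a first point at time $0$ to the $\iota-1$ processes without an initial customer in service. Break ties by label. Up to the first point not taken, the schedule is exactly that of $U^{k-1}$, and this point is $\sigma$. Nobody is waiting then, so $\|U_\sigma^{k-1}\|$ is at most the sum of the forward recurrence times. The processes which began with a customer in service are a subset of $k$ independent stationary ones, and contribute at most $kf+C\omega b$ by Lemma~\ref{lem:reg}(ii). Among the others, the expected number of gaps longer than $\ell$ beginning in $[0,h]$ is at most $Ckh\ell^{-q}$. This proves \eqref{eq:firstidle}.

Return to the construction with $k$ processes. Suppose that $N/\omega\le W\le\omega N$, and that none of the exceptional events above, or in Lemma~\ref{lem:reg} and Proposition~\ref{prop:upper}, occurs. Since $\omega N\le ah/8$, we have
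\begin{equation}\label{eq:up}
T^j\le\tau+\Delta\le h\qquad\text{for all }j\ge k .
\end{equation}
Put $t_0=W/(4a)\ge\Lambda/16$ and
\[
Z(t)=W+A[0,t]-(k-1)t ,
\]
so that $Z(t)=\|U_t^{k-1}\|$ for $t\le\sigma$. Lemma~\ref{lem:reg}(iii) and \eqref{eq:small} give
\begin{equation}\label{eq:Zinc}
Z(t')-Z(t)\ge-\tfrac32a(t'-t)-o(t_0),\qquad0\le t\le t'\le h .
\end{equation}
Since $W'\le\iota\ell=o(t_0)$, equation \eqref{eq:work} and Lemma~\ref{lem:reg}(ii) give
\begin{equation}\label{eq:Zlow}
Z(t)\ge kf+t-o(t_0)\quad\text{for }t<\tau,\qquad Z(\tau)=kf+\tau+o(t_0).
\end{equation}
For $t\le t_0$, it follows from \eqref{eq:Zinc}, $k=o(W)$ and $W\ge4t_0$ that
\[
Z(t)\ge\tfrac58W-o(t_0)\ge kf+2t_0 .
\]
By \eqref{eq:Zlow} this forces $\tau>t_0$. Now use \eqref{eq:Zlow} on $[t_0,\tau]$, and \eqref{eq:Zinc} with $a\Delta=o(t_0)$ on $[\tau,\tau+\Delta]$. We obtain
\[
Z(t)\ge kf+t_0/2\qquad\text{for all }t\le\tau+\Delta .
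\]
The bound in \eqref{eq:firstidle} is $kf+o(t_0)$, and therefore $\sigma>\tau+\Delta$. Up to time $\sigma$ the difference $\|U^{k-1}\|-\|L^{k-1}\|$ cannot fall below its initial value $W>0$. Hence $T^{k-1}\ge\sigma$, and \eqref{eq:up} shows that $\mathcal M_k$ holds. Recalling that $kh\le b^4$ and $k\le 2N$, we conclude that
\begin{equation}\label{eq:case2}
\Prob\bigl(\mathcal M_k\text{ fails},\ W\in[N/\omega,\omega N]\bigr)\le C\omega^{10q}b^{4-q}+Ce^{-\kappa\omega}.
\end{equation}

\medskip
It remains to combine \eqref{eq:case1}, \eqref{eq:Wrange} and \eqref{eq:case2}. Part (a) concerns $\mathcal M_{c+1}$ alone. Since $b\ge N^{1/4}$, it follows on choosing $\eta$ so small that $10q\eta<(q-4)/4$.

For part (b), note that $b\ge\sqrt k\ge(k-c)/\omega$ in Case 2. When $q>5$ this gives $b^{4-q}\le\omega N^{(5-q)/4}/(k-c)$. The sum of \eqref{eq:case2} over $k$ is then at most
\[
C\omega^{10q+1}N^{(5-q)/4}\log N ,
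\]
and again we take $\eta$ small.

For part (c), fix $\eta=1/100$ and take $q$ large. The last display, the bound \eqref{eq:case1} and the second term of \eqref{eq:Wrange} are then $O(N^{-\delta})$ for any prescribed $\delta$. So is the first term of \eqref{eq:Wrange}, once $c\ge200\delta$. Corollary~\ref{cor:tail} gives $\E(T^+)^2\le CN^{16}$, and hence
\[
\E[T^*;\,T^*>T^c]=\E[T^+;\,T^+>T^c]\le CN^8\,\Prob(T^+>T^c)^{1/2}.
\]
Applying the probability bound with $2\delta+16$ in place of $\delta$ completes the proof of Theorem~\ref{thm:main}.\qed

\section{Omnithermal simulation}\label{sec:alg}

A perfect sampler has to recognise the rare paths on which \eqref{eq:goal} fails. Theorem~\ref{thm:path}(i) reduces this to a finite test. We now use the usual time axis, with backoff times $T=-1,-2,-4,\dots$.

\medskip\noindent\textbf{Omnithermal algorithm with exact test}
\begin{enumerate}
\item Run the sandwiching algorithm until a backoff time $T$ gives $U^c_0=L^c_0$.
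\item For $k=c,c+1,\dots$ construct $U^k$ and $L^k$ over $[T,0]$.
\begin{enumerate}
\item[(i)] If $U_0^k\ne L_0^k$, set $T\leftarrow2T$, extend $Y$, and begin Step 2 again.
\item[(ii)] Otherwise, if $U^k$ has reached its renovation time, go to Step 3.
\end{enumerate}
\item Return $L_0^j$ for each required $j\in\{c,c+1,\dots,\infty\}$.
\end{enumerate}

Once $k$ exceeds the number of customers in the window nobody waits, and coalescence then implies renovation. So each pass through Step 2 is finite. By Theorem~\ref{thm:path}(i), a pass succeeds \emph{if and only if} the sandwiching processes have coalesced for every $k\ge c$. The output is therefore exact. Both of the stopping rules of \citet{Connor}, namely condition \eqref{eq:C} and the emptying of $U^c$, imply that $R^c\le|T|$. The new algorithm thus never backs off further than his, and in particular has finite mean backoff whenever $\E S^2<\infty$.

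\begin{cor}\label{cor:alg}
If $\E S^q<\infty$ for some $q>4$, there are $C,\delta>0$ such that, for all $c$ and $\rho$, Step 2 extends the backoff with probability at most $CN^{-\delta}$. If all moments of $S$ are finite, then for every $\delta>0$ the mean length of the extension is $O(N^{-\delta})$, uniformly in $\rho$ and in sufficiently large $c$.
\end{cor}
\begin{proof}
Let $\mathcal E_i$ be the event that the processes started at time $-2^i$ satisfy $T^c\le2^i<T^*$. An extension requires some $\mathcal E_i$ to occur, and by stationarity
\[
\Prob(\mathcal E_i)\le\min\{\Prob(T^*>T^c),\ \Prob(T^+>2^i)\}.
\]
Sum over $i$, using Theorem~\ref{thm:main}(a) when $2^i<N^\theta$ and Corollary~\ref{cor:tail} otherwise. This proves the first statement, after decreasing $\delta$.

Once the $c$-server processes coalesce for one backoff, they do so for all longer ones \citep[Theorem 5.1]{CK}. The extension is therefore at most $\sum_i2^i\mathbf 1_{\mathcal E_i}$. The mean of this sum is at most $2\E[T^*;\,T^*>T^c]$, and Theorem~\ref{thm:main}(c) applies.
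\end{proof}

\begin{rem}
Corollary~\ref{cor:alg} concerns the length of the simulated path of $Y$. In addition, each $k$ examined in Step 2 costs one run of two FCFS recursions on the stored input. For any given backoff and fixed $\eta\in(0,1/100]$, Case 1 above shows that with high probability the pass ends by $k=k_*$, that is, after $O(N^\eta\sqrt c+N^{2\eta})$ values of $k$.
\end{rem}

The gain over condition \eqref{eq:C} can be very large. The next result includes the regime $c-\lambda\asymp\sqrt c$ of \citet{HW}. It also shows that Theorem~\ref{thm:main} cannot be explained by renovation of $U^c$.

\begin{prop}\label{prop:sep}
Suppose that $\Prob(S>y)\asymp y^{-\alpha}$ as $y\to\infty$, where $\alpha>4$. Let $c\to\infty$ with $1\le c-\lambda=O(\sqrt c)$. There is a $\delta>0$ such that $\Prob(R^c\le\exp(c^\delta))\le\exp(-c^\delta)$ for large $c$. Moreover, with probability tending to one:
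\begin{enumerate}
\item[(i)] the inequalities \eqref{eq:goal} hold, but condition \eqref{eq:C} fails;
\item[(ii)] the algorithm of \citet{Connor} backs off further than $\exp(c^\delta)$, while the backoff of the algorithm above is at most a fixed power of $c$.
\end{enumerate}
\end{prop}
\begin{proof}
Constants here may also depend on the bound for $(c-\lambda)/\sqrt c$. Put $M=c^{1/(2\alpha-2)}$ and $w=M^{3/2}$. Call a non-initial customer \emph{short} if $S_n\le M$, and \emph{long} if $S_n>2w$. Call a time $y$, measured from the backoff time, \emph{full} if at least $c$ short customers have $t_n<y<t_n+S_n$. By \eqref{eq:fcfs}, anybody arriving at a full time waits in $U^c$.

For $y\ge M$ the number of such short customers is Poisson with mean $\lambda\E[S;S\le M]\ge c-C\sqrt c$. So $y$ is full with probability at least $\kappa$, and this event depends only on arrivals in $(y-M,y)$. For $i\ge1$, choose $\lfloor w/(2M)\rfloor$ subintervals of $[iw,(i+1)w]$ of length $M$, separated by distance $M$. Their proportions of full time are independent. By Hoeffding's inequality, the full times in $[iw,(i+1)w]$ have measure at least $\kappa w$, except with probability $\exp(-\kappa\sqrt M)$.

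Long customers form an independent Poisson process of rate at least $\kappa cw^{-\alpha}$, and $cw^{1-\alpha}=c^{1/4}$. Hence, except with a further probability $\exp(-\kappa c^{1/4})$, a long customer arrives at one of these full times. This customer waits, and is present throughout $[(i+1)w,(i+2)w]$. Similarly, some initial customer is present throughout $[0,2w]$, except with probability at most $(1-\rho F(2w))^c\le\exp(-\kappa c^{1/4})$. A union bound over $i\le\exp(c^\delta)$ proves the estimate for $R^c$, for any $\delta<1/(4\alpha-4)$.

Now take $q\in(4,\alpha)$. Since $N\le c^2$, Corollary~\ref{cor:tail} shows that $T^*\le c^{2\theta}$ with probability tending to one. Condition \eqref{eq:C} would force $R^c=T^c$, so (i) follows from Theorem~\ref{thm:main}(a). The bound on $T^*$, applied at the first backoff exceeding $c^{2\theta}$, gives the second half of (ii). The first half follows by applying the estimate for $R^c$ at each of the $O(c^\delta)$ backoffs of length at most $\exp(c^\delta)$.
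\end{proof}

\section{Variants and conclusions}\label{sec:conc}

For $M/G/c$ queues whose service durations have more than four moments, we have shown that the conclusion of Theorem~\ref{thm:connor} holds without its hypothesis, outside an event whose probability vanishes as $c/(1-\rho)\to\infty$. The backoff which yields one perfect sample then almost always yields a sample for every larger number of servers, and the exceptions can be detected exactly.

\citet{Connor} also considers faster servers. Theorem~\ref{thm:path}(i) extends to any system with at least $c$ servers in which durations have been shortened in any fixed way. Indeed, by monotonicity the customers present in its upper process at time $R^c$ are non-initial and began service on arrival, so its upper and lower processes agree. We have not proved an analogue of Theorem~\ref{thm:main} for a continuum of speeds.

Theorem~\ref{thm:path} holds for any arrival process, and so applies to $GI/GI/c$ queues. The proof of Theorem~\ref{thm:main} uses Poisson arrivals, and it relies on the backlog inherited from the RA dominating process. Its constants depend on the service distribution and have not been made explicit. Finally, the sandwiching algorithm needs only $\E S^2<\infty$ to have finite mean run-time, and we do not know how far the moment assumption in Theorem~\ref{thm:main}(a) can be lowered.

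\end{document}
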